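# Minimal growth of the sieve for a class of degenerate parabolic SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sieve maximum likelihood estimate of a time-dependent coefficient of the leading operator in a diagonalizable stochastic parabolic equation, when the coefficient is nonnegative but need not be bounded away from zero. The first $N$ Fourier coefficients are observed, the initial condition is zero, and the known operator is dissipative and has at most half the order of the leading one. We show that a sieve can then grow too slowly. Let $-\lambda_N$ be the $N$-th eigenvalue of the leading operator. For every linear sieve of dimension $d_N=o(\lambda_N)$, the estimate tends to zero in measure along a subsequence for a Baire-generic coefficient with values in $[0,1]$, although such a coefficient is positive almost everywhere. The cosine and histogram sieves are consistent for all bounded nonnegative coefficients if and only if $\lambda_N=O(d_N)$ and $d_N=o(N\lambda_N)$. We also find the exact lower threshold for the histogram sieve on Sobolev classes of order less than $1/2$, and for the cosine sieve on continuous coefficients.

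**Key Words:** Method of sieves, maximum likelihood estimation, consistency, degenerate parabolic equations, weighted projections.

**Running headline:** Sieves for degenerate SPDEs

**AMS subject classification:** 60H15, 62G05, 62G20, 62M05

## 1 Introduction

The method of sieves (Grenander, 1981) estimates an unknown function by maximizing the likelihood over an approximating space that grows with the amount of data. The familiar danger is that the space grows too fast. Geman and Hwang (1982) showed that, under general conditions, sufficiently slow growth gives a consistent estimate. For ordinary stochastic differential equations, Nguyen and Pham (1982) and Comte and Genon-Catalot (2020) likewise restrict the dimension from above. A prescribed minimal speed of growth is usually needed only for a rate of convergence or a limit distribution.

For stochastic partial differential equations (SPDEs), Huebner and Rozovskii (1995) showed that a constant coefficient of the leading operator can be estimated on a fixed time interval from a growing number of Fourier coefficients. Huebner and Lototsky (2000a, 2000b) constructed sieve and kernel estimates of a coefficient that depends on time; see Cialenco (2018) for a survey. Space-dependent coefficients were later treated from local measurements by Altmeyer and Reiß (2021). These works concern uniformly parabolic equations. In particular, Huebner and Lototsky (2000a) allow the coefficient of the leading operator to be merely measurable, but require it to be bounded away from zero.

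The objective of this paper is to find out what happens to their estimate without that requirement. The basic example is

$$du=\theta_0(t)\Delta u\,dt+dW,\qquad u(0)=0,\qquad 0\le t\le1,$$

where the diffusivity $\theta_0\ge0$ may become small or be switched off. The equation is still well posed, and a smaller diffusivity only increases the Fisher information. One might therefore expect the assumption to be a technical one.

It is not. Let $-\lambda_N$ be the $N$-th eigenvalue of the leading operator, and let $d_N$ be the dimension of the sieve. Under the spectral assumptions of Section 2 we prove the following.

1. For any linear sieve, consistency for all bounded nonnegative coefficients requires $\lambda_N=O(d_N)$. Otherwise the estimate of a generic coefficient collapses to zero along a subsequence. The consistency theorem of Huebner and Lototsky (2000a) assumes a condition that implies $d_N=o(\lambda_N)$, so every sieve covered by that theorem fails.
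2. For the cosine and histogram sieves, the conditions $\lambda_N=O(d_N)$ and $d_N=o(N\lambda_N)$ are necessary and sufficient.
3. For the histogram sieve and bounded nonnegative coefficients in $H^s$, $0<s<1/2$, the lower threshold is exactly $\lambda_N^{(1-2s)/(1+2s)}$. For the cosine sieve and continuous nonnegative coefficients, the lower condition is $d_N/\log N\to\infty$, and it cannot be weakened even for $C^\infty$ coefficients.

Thus, for the heat equation on an interval and the cosine sieve, the earlier theorem covers $d_N=o(N)$. The estimate is consistent for all bounded nonnegative diffusivities exactly when $N^2=O(d_N)$ and $d_N=o(N^3)$. To our knowledge, the degenerate case has not been studied before.

The reason for the failure is that the estimate is a weighted least squares fit whose weight depends on the past of $\theta_0$. During a pause of length $\ell$ in the diffusion, the Fourier coefficients fluctuate freely and the weight rises to order $\lambda_N\ell$. Pauses of very small total length can therefore dominate the likelihood. A sieve that cannot separate them from the rest of the interval returns the value that $\theta_0$ has during the pauses.

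Two ideas come from other fields. To place the pauses for an arbitrary basis, we use the barrier method of Batson, Spielman and Srivastava (2012), in a version close to the unweighted subsampling theorem of Bartel, Schäfer and Ullrich (2023). For the cosine basis, we perturb a weighted projection in spaces with Muckenhoupt weights, in the spirit of Denisov and Rush (2017) and Alexis, Aptekarev and Denisov (2022).

Section 2 describes the model, Section 3 states the results, and Section 4 gives examples. The proofs occupy Section 5, apart from two deterministic lemmas proved in the Appendix.

## 2 The Model

We write $x_N\asymp y_N$ if $x_N/y_N$ is bounded away from zero and infinity. The norm in $L_2(0,1)$ is $\|\cdot\|$, and $|U|$ is the Lebesgue measure of a set $U$.

Let $G$ be a smooth bounded domain in $\mathbb R^d$ or a compact $d$-dimensional manifold, and let $W$ be a cylindrical Brownian motion in $L_2(G)$. Consider

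$$du=(A_0+\theta_0(t)A_1)u\,dt+dW,\quad 0<t\le1,\qquad u(0)=0, \tag{2.1}$$

where $A_0$ and $A_1$ are known and $A_1$ has order $2m>0$. Put $q=2m/d$. We assume throughout:

**(H1)** There is an orthonormal basis $\{\varphi_k\}$ of the real space $L_2(G)$ such that $A_0\varphi_k=-\alpha_k\varphi_k$ and $A_1\varphi_k=-\lambda_k\varphi_k$.

**(H2)** The sequences $\{\lambda_k\}$ and $\{\alpha_k\}$ are nondecreasing, $\lambda_1>0$, $\alpha_1\ge0$, $\lambda_k\asymp k^q$, and $\alpha_k=O(\lambda_k^{1/2})$.

These assumptions hold for $A_0=0$, $A_1=\Delta$, and for $A_0=\Delta$, $A_1=-\Delta^2$, where $\Delta$ is the Dirichlet Laplacian.

Let $\Theta$ be the set of all bounded measurable nonnegative functions on $[0,1]$. For $\theta_0\in\Theta$ the Fourier coefficients of $u$ satisfy

$$du_k=-\mu_k(t)u_k\,dt+dw_k,\qquad u_k(0)=0,\qquad \mu_k(t)=\alpha_k+\lambda_k\theta_0(t), \tag{2.2}$$

with independent standard Brownian motions $w_k$. Since $\mu_k\ge0$, integration by parts gives $\sup_t|u_k|\le2\sup_t|w_k|$. Hence $\sum_k u_k\varphi_k$ is a continuous distribution-valued process, and no lower bound on $\theta_0$ is needed to define the solution.

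For $0<s<1/2$ and an interval $I$, put

$$[f]_{s,I}^2=\int_I\int_I\frac{|f(t)-f(t')|^2}{|t-t'|^{1+2s}}\,dt\,dt'.$$

The space $H^s$ has the squared norm $\|f\|^2+[f]_{s,[0,1]}^2$, and $H^0=L_2(0,1)$. Define

$$\Theta^s=\Theta\cap H^s,\qquad \mathcal K^s=\{\theta\in\Theta^s:\theta\le1\},\qquad 0\le s<1/2 .$$

Then $\Theta^0=\Theta$, and $\mathcal K^s$ is a complete metric space under the $H^s$ distance. A property holds for *generic* $\theta_0\in\mathcal K^s$ if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

## 3 Main Results

We observe $u_1(t),\dots,u_N(t)$ for $0\le t\le1$. Put

$$F_N=\sum_{k=1}^N\lambda_k\asymp N\lambda_N,\qquad X^N=\sum_{k=1}^N\lambda_k^2u_k^2,\qquad dY^N=-\sum_{k=1}^N\lambda_ku_k\,(du_k+\alpha_ku_k\,dt).$$

By Girsanov's theorem, the log-likelihood of a coefficient $p$ relative to the zero coefficient is $\int_0^1p\,dY^N-\frac12\int_0^1p^2X^Ndt$.

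A *sieve* is any deterministic sequence of subspaces $\Theta_N\subset L_2(0,1)$ of finite dimensions $d_N\ge1$. As in Huebner and Lototsky (2000a), the estimate $\hat\theta^N$ maximizes the log-likelihood over $\Theta_N$. It is the solution in $\Theta_N$ of

$$\int_0^1p\,\hat\theta^NX^Ndt=\int_0^1p\,dY^N\quad\text{for all }p\in\Theta_N. \tag{3.1}$$

The solution is unique because, with probability one, $X^N>0$ almost everywhere. We call the estimate *consistent at* $\theta_0$ if $\|\hat\theta^N-\theta_0\|\to0$ in probability. Set

$$\gamma=\gamma(s)=\frac{1-2s}{1+2s}.$$

**Theorem 3.1 (Arbitrary sieves).** *Assume (H1) and (H2), let $0\le s<1/2$, and let $\{\Theta_N\}$ be any sieve.*

*(a) Suppose that $\liminf d_N/\lambda_N^{\gamma}=0$. Fix numbers $\tau_N\in(0,1)$ with $\lambda_N\tau_N\to\infty$. Then a generic $\theta_0\in\mathcal K^s$ is positive almost everywhere and satisfies*

$$\int_{\tau_N}^1|\hat\theta^N(t)|^2dt\to0$$

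*in probability along a subsequence. In particular, taking $\tau_N\to0$, the estimate is not consistent at a generic $\theta_0\in\mathcal K^s$.*

*(b) If $\limsup d_N/F_N>0$, then the estimate is not consistent at $\theta_0\equiv1$.*

Let $h_1,\dots,h_{d_N}$ be an orthonormal basis of $\Theta_N$, and let $D_N=\sup_t\sum_jh_j^2(t)$. In the present setting, assumption (A3) of Huebner and Lototsky (2000a) says that $D_N=o(\lambda_N)$.

**Corollary 3.2.** *If $D_N=o(\lambda_N)$, then for generic $\theta_0\in\mathcal K^0$ we have $\|\hat\theta^N\|\to0$ in probability along a subsequence.*

Indeed, $d_N\le D_N$, and $p^2\le D_N\|p\|^2$ for $p\in\Theta_N$. With $\tau_N=1/(2D_N)$ this gives $\|p\|^2\le2\int_{\tau_N}^1p^2dt$.

The bounds in Theorem 3.1 are attained by two standard sieves.

1. **Histogram sieve.** The space $\Theta_N$ consists of the functions that are constant on each of $d_N$ equal subintervals of $[0,1]$. When $d_N$ is a power of two, this is the Haar wavelet sieve.
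2. **Cosine sieve.** The space $\Theta_N$ is spanned by $\cos(\pi jt)$, $0\le j<d_N$.

**Theorem 3.3 (Histogram sieve).** *Assume (H1) and (H2), and let $0\le s<1/2$. The histogram estimate is consistent at every $\theta_0\in\Theta^s$ if and only if*

$$\lambda_N^{\gamma}=O(d_N)\quad\text{and}\quad d_N=o(F_N).$$

**Theorem 3.4 (Cosine sieve).** *Assume (H1) and (H2).*

*(a) The cosine estimate is consistent at every $\theta_0\in\Theta$ if and only if*

$$\lambda_N=O(d_N)\quad\text{and}\quad d_N=o(F_N).$$

*(b) It is consistent at every continuous $\theta_0\in\Theta$ if and only if*

$$d_N/\log N\to\infty\quad\text{and}\quad d_N=o(F_N).$$

*The conditions in (b) remain necessary if "continuous" is replaced by "infinitely differentiable".*

**Remark 3.5.**

1. The lower thresholds are a property of the likelihood fit and not of the data. If the orthogonal projections of $\theta_0$ onto some small spaces converge to $\theta_0$, then a consistent estimate in those spaces is obtained by fitting a cosine sieve of dimension $d_N\asymp\lambda_N$ and projecting the result.
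2. We do not determine the exact threshold for the cosine sieve on $\Theta^s$ with $s>0$. For other bases, such as the Legendre polynomials, we prove only the necessary conditions of Theorem 3.1.

## 4 Examples

**Example 1.** Let $G=(0,1)$ and

$$du=\theta_0(t)u_{xx}\,dt+dW,\qquad u(0,x)=0,\qquad u(t,0)=u(t,1)=0.$$

Here $\lambda_N=\pi^2N^2$ and $F_N\asymp N^3$. Table 1 lists the exponents $r>0$ for which $d_N\asymp N^r$ gives consistency on a whole class. For comparison, the theorem of Huebner and Lototsky (2000a) requires $r<1$ and a coefficient bounded away from zero.

Table 1: Admissible exponents for the heat equation

| Nonnegative coefficients | Sieve | Consistent if and only if |
|---|---|---|
| bounded | cosine or histogram | $2\le r<3$ |
| bounded, in $H^s$, $0<s<1/2$ | histogram | $2(1-2s)/(1+2s)\le r<3$ |
| continuous | cosine | $0<r<3$ |

**Example 2.** For the same equation, one explicit coefficient exhibits the threshold $r=2$, with collapse along the full sequence. Put $\ell_j=j^{-2}2^{-j-1}$. Let $\theta_0(t)=0$ if $\operatorname{dist}(t,2^{-j}\mathbb Z)\le\ell_j$ for some $j\ge2$, and let $\theta_0(t)=1$ otherwise. Then $\|\theta_0\|^2\ge1-\sum_{j\ge2}j^{-2}>1/3$. We claim that the cosine estimate with $d_N\asymp N^r$ satisfies, in probability,

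$$\|\hat\theta^N\|\to0\quad\text{if }0<r<2,\qquad\qquad\|\hat\theta^N-\theta_0\|\to0\quad\text{if }2\le r<3 .$$

The second statement follows from Theorem 3.4. For the first we use the notation and lemmas of Section 5.1. Choose $j$ with $2^{j-1}<d_N\le2^j$, and let

$$U=\{t\in[0,1]:\ \ell_j/4\le\operatorname{dist}(t,2^{-j}\mathbb Z)\le\ell_j/2\}.$$

Then $|U|=j^{-2}/4$, and $\phi\ge cN^2\ell_j$ on $U$ by Lemma 5.1(c). The cosine series of $1_U$ contains only frequencies divisible by $2^{j+1}$. For $p\in\Theta_N$, the degree of $p^2$ is less than $2^{j+1}$, so $\int_Up^2dt=|U|\,\|p\|^2$. Inequality (5.3) with $p=0$, together with Lemma 5.1(b), now gives

$$\|\hat\theta^N\|^2=O_P\big(N^{-2}d_N\log^4d_N\big).$$

## 5 Proof of Theorems 3.1, 3.3 and 3.4

We use the following notation.

**(N1)** We write $\theta=\theta_0$, $\lambda=\lambda_N$, $F=F_N$ and $a=2+1/q$. The number $L\ge1$ is an upper bound for $\theta$. The letters $c$ and $C$ denote positive constants independent of $N$. In Section 5.1 they depend only on $L$ and the operators. Integrals without limits are over $[0,1]$, and $\|f\|_\omega^2=\int f^2\omega$ for a weight $\omega$.

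**(N2)** We put $\xi=X^N/F$, $v_k=Eu_k^2$ and $\phi=E\xi$, so that

$$v_k(t)=\int_0^t\exp\Big(-2\int_{t'}^t\mu_k\Big)dt',\qquad \phi=\frac1F\sum_{k=1}^N\lambda_k^2v_k.$$

By (H2), $\mu_k\le C\lambda_k$, $\sum_{k\le N}\lambda_k^2\asymp\lambda F$, and $v_k(t)$ is nonincreasing in $k$.

**(N3)** We put $Z(p)=-F^{-1}\sum_{k\le N}\lambda_k\int pu_k\,dw_k$. Then $EZ(p)^2=\|p\|_\phi^2/F$, and (3.1) becomes

$$\int p\,(\hat\theta^N-\theta)\,\xi=Z(p),\qquad p\in\Theta_N. \tag{5.1}$$

**(N4)** Let $e_1,\dots,e_{d_N}$ be a basis of $\Theta_N$ that is orthonormal in $L_2(\phi)$. Put $\Lambda=\sum_je_j^2$ and $\zeta=(Z(e_j))_{j\le d_N}$. For $p\in\Theta_N$,

$$p^2\le\Lambda\|p\|_\phi^2,\qquad \int\Lambda\phi=d_N,\qquad\sup_{\|p\|_\phi=1}Z(p)=|\zeta|,\qquad E|\zeta|^2=d_N/F .$$

**(N5)** For $\delta>0$, let $S_\delta$ be the set of $t\in[0,1]$ such that $\int_{t'}^t\theta\ge\delta(t-t')$ for all $t'\in[0,t]$. This set is closed and does not depend on $N$.

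### 5.1 The weight

**Lemma 5.1.** *The function $\phi$ has the following properties.*

*(a) $c\min(1,\lambda t)\le\phi(t)\le\lambda t$, and $-C\lambda\phi\le\phi'\le\lambda$ almost everywhere.*

*(b) $\int_0^t\theta\phi\le t/2$.*

*(c) If $0<r\le t$ and $\int_{t-r}^t\mu_N\le2$, then $\phi(t)\ge c\lambda r$.*

*(d) $\phi\le1/(2\delta)$ on $S_\delta$, and $|\{\theta>0\}\setminus S_\delta|\to0$ as $\delta\downarrow0$.*

*(e) $\phi(t)\le(1+C\lambda r)^a\phi(t+r)$ for $0\le t\le t+r\le1$.*

*(f) If $K\ge1$, $0<\kappa\le1$, and $I\subset[0,1]$ is an interval containing $t$, then*

$$|\{\theta>\kappa,\ \phi>K\}\cap I|\le\frac C\kappa\Big(\frac{1+\phi(t)}K\Big)^{1/a}|I| .$$

**Proof.** Part (a) follows from $v_k'=1-2\mu_kv_k$ and $0\le\mu_k\le C\lambda$. For (b), multiply the inequality $2\lambda_k\theta v_k\le1-v_k'$ by $\lambda_k/F$, sum over $k$, and integrate. In (c), we have $v_k(t)\ge e^{-4}r$ for all $k\le N$. On $S_\delta$ we have $v_k\le1/(2\delta\lambda_k)$, and every Lebesgue point $t>0$ with $\theta(t)>0$ belongs to some $S_\delta$. This proves (d).

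For the remaining parts, fix a constant $C_0$. Since $\lambda_k\asymp k^q$, comparison with an integral gives

$$\sum_{k\le j}\lambda_k^2e^{-\lambda_ky}\asymp\Big(\frac{\lambda_j}{1+\lambda_jy}\Big)^a,\qquad j\ge1,\quad0\le y\le C_0 .$$

For $y\le y'$, the ratio $(1+xy')/(1+xy)$ is nondecreasing in $x\ge0$. Also, a nonincreasing nonnegative sequence $z_1,\dots,z_N$ is a nonnegative combination of the sequences $1_{\{k\le j\}}$. Therefore, for every such sequence and $0\le y\le y'\le C_0$,

$$\sum_{k\le N}\lambda_k^2z_ke^{-\lambda_ky}\le C\Big(\frac{1+\lambda y'}{1+\lambda y}\Big)^a\sum_{k\le N}\lambda_k^2z_ke^{-\lambda_ky'} . \tag{5.2}$$

We have $v_k(t+r)\ge e^{-C\lambda_kr}v_k(t)$. Thus (5.2), with $z_k=v_k(t)$, $y=0$ and $y'=Cr$, proves (e) when $\lambda r\ge1$. When $\lambda r<1$, part (e) follows from $\phi'\ge-C\lambda\phi$.

To prove (f), we may assume that $\phi(t)<K/2$. Let $I=[t_0,t_0+r]$, and write $\phi=\phi_1+\phi_2$ on $I$, where

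$$\phi_1(t')=\frac1F\sum_{k\le N}\lambda_k^2v_k(t_0)\exp\Big(-2\int_{t_0}^{t'}\mu_k\Big).$$

The function $\phi_2$ is the weight of the equation restarted from zero at time $t_0$. By (b) for that equation, $\int_I\theta1_{\{\phi_2>K/2\}}\le r/K$.

The function $\phi_1$ is continuous and nonincreasing. Hence the set $\{\phi_1>K/2\}$ is either empty or equal to $[t_0,t_1)$, where $t_1<t$ and $\phi_1(t_1)=K/2$. In the second case apply (5.2) with

$$z_k=v_k(t_0)e^{-2\alpha_k(t_1-t_0)},\qquad y=2\int_{t_0}^{t_1}\theta,\qquad y'=Cr .$$

The left side equals $F\phi_1(t_1)$. If $C$ is large enough, then $y'\ge y$ and the sum on the right is at most $F\phi_1(t)$. Thus $Ky^a\le Cr^a\phi(t)$. In both cases

$$\int_I\theta1_{\{\phi>K\}}\le r/K+Cr(\phi(t)/K)^{1/a},$$

and (f) follows. $\square$

We use Gaussian hypercontractivity in the following form (Janson, 1997, Theorem 5.10): an element $V$ of the second Wiener chaos satisfies $(E|V|^\nu)^{1/\nu}\le(\nu-1)(EV^2)^{1/2}$ for $\nu\ge2$.

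**Lemma 5.2.** *The following statements hold uniformly over $0\le\theta\le L$.*

*(a) For every $\nu\ge2$, $\sup_{0<t\le1}E|\xi(t)/\phi(t)-1|^\nu\le C_\nu N^{-\nu/4}$.*

*(b) $\sup_t|\xi-\phi|/(\phi+1/N)\to0$ in probability.*

*(c) Let $N\to\infty$ through values for which $d_N\le F$. There are events $\Omega_N$ with $P(\Omega_N)\to1$ on which $\|p\|_\phi\le2\|p\|_\xi$ for all $p\in\Theta_N$. For every deterministic $p\in\Theta_N$,*

$$E\big[\|\hat\theta^N-p\|_\phi^2\,1_{\Omega_N}\big]\le8\|\theta-p\|_\phi^2+32\,d_N/F. \tag{5.3}$$

**Proof.** For fixed $t>0$ we have $\xi/\phi-1=\sum_k\pi_k(g_k^2-1)$, where the $g_k$ are independent standard normal variables and $\pi_k=\lambda_k^2v_k/(F\phi)$. The $\pi_k$ sum to one. Since $v_k$ is nonincreasing in $k$,

$$F\phi\ge v_k\sum_{j\le k}\lambda_j^2\ge ck\lambda_k^2v_k,$$

and so $\pi_k\le C/k$. Also $v_k\le t$ and $\phi\ge ct$, so $\pi_k\le Ck^{2q}/N^{1+q}$. Use the first bound for $k>\sqrt N$ and the second for $k\le\sqrt N$. This gives $\max_k\pi_k\le CN^{-1/2}$. Hence the variance of $\xi/\phi$ is at most $CN^{-1/2}$, and hypercontractivity proves (a).

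In particular, for fixed $\varepsilon>0$, the probability $P(|\xi(t)/\phi(t)-1|>\varepsilon)$ decreases faster than every power of $N$, uniformly in $t$. By (2.2), $E|\xi(t)-\xi(t')|^4\le CN^{C}|t-t'|^2$. Kolmogorov's continuity theorem shows that the Hölder seminorm of order $1/5$ of $\xi$ is $O_P(N^{C})$. A union bound over a grid whose mesh is a sufficiently large negative power of $N$, together with $|\phi'|\le C\lambda^2$, proves (b).

For (c), let $\Omega_N$ be the event that $\int\Lambda\phi1_{\{\xi<\phi/2\}}\le1/2$. The expectation of this integral is at most $d_N\sup_tP(\xi(t)<\phi(t)/2)$, which tends to zero. On $\Omega_N$, by (N4),

$$\|p\|_\xi^2\ge\frac12\int p^2\phi1_{\{\xi\ge\phi/2\}}\ge\frac14\|p\|_\phi^2 .$$

Now test (5.1) with $e=\hat\theta^N-p$ to obtain $\|e\|_\xi^2\le\|e\|_\xi\|\theta-p\|_\xi+|\zeta|\,\|e\|_\phi$. On $\Omega_N$ this gives $\|e\|_\phi\le2\|\theta-p\|_\xi+4|\zeta|$, and (5.3) follows. $\square$

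By Lemma 5.1(b), $\|\theta\|_\phi^2\le L/2$. Thus (5.3) with $p=0$ shows that $\|\hat\theta^N\|_\phi$ is bounded in probability. The estimate must therefore collapse if $\|\cdot\|_\phi$ is much larger than $\|\cdot\|$ on the whole sieve.

### 5.2 Arbitrary sieves

**Proof of Theorem 3.1(a).** For $j\ge1$, let $O_j$ be the set of $\theta\in\mathcal K^s$ such that, for some $N\ge j$,

$$P_\theta\Big(\int_{\tau_N}^1|\hat\theta^N|^2>\frac1j\Big)<\frac1j .$$

For fixed $N$, the Kullback–Leibler divergence between the laws of the observations under $\theta$ and $\theta'$ equals $\frac F2\|\theta-\theta'\|_\phi^2\le\frac{F\lambda}2\|\theta-\theta'\|^2$. By Pinsker's inequality, $O_j$ is open.

We show that $O_j$ is dense. By reflection and mollification, Lipschitz functions are dense in $\mathcal K^s$. Fix such a function $f$ and a small $\varepsilon>0$. Take $N$ large in a subsequence along which $d_N/\lambda^\gamma\to0$, and put

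$$n=\lceil\varepsilon\lambda^\gamma\rceil,\qquad M=\lceil\varepsilon^{3/4}\lambda^{1/(1+2s)}\rceil,\qquad\ell=1/M .$$

Then $d_N\le n$ and $4n\le M$. Also $\alpha_N\ell\le1$, because $1/(1+2s)>1/2$. Since $1+\gamma=2/(1+2s)$,

$$n\ell^{1-2s}\le2\varepsilon^{1/4},\qquad\lambda n\ell^2\ge\tfrac14\varepsilon^{-1/2}. \tag{5.4}$$

Divide $[0,1]$ into $M$ equal cells and apply Lemma A.1 to the space $\{p1_{[\ell,1]}:p\in\Theta_N\}$. We obtain a union $U\subset[\ell,1]$ of at most $12n$ cells such that

$$\int_Up^2\ge n\ell\int_\ell^1p^2,\qquad p\in\Theta_N .$$

Let $U'$ consist of these cells, their left neighbours, and $[0,\ell]$. Put $\theta=f(1-1_{U'})$.

The set $U'$ has at most $25n$ cells. For $s>0$ and each cell $I$,

$$\int_I\int_{\mathbb R\setminus I}|t-t'|^{-1-2s}dt'\,dt=C_s\ell^{1-2s}.$$

Since $f$ is Lipschitz, for all $0\le s<1/2$ we get

$$\|\theta-f\|_{H^s}^2\le C_{f,s}\,n\ell^{1-2s}\le2C_{f,s}\,\varepsilon^{1/4}.$$

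For this $\theta$, Lemma 5.1(c) gives $\phi\ge c\lambda\ell$ on $U$ and $\phi(t)\ge c\lambda t$ on $[0,\ell]$. By (5.4), every $p\in\Theta_N$ satisfies

$$\int_{\tau_N}^1p^2\le C\Big(\frac1{\lambda\tau_N}+\varepsilon^{1/2}\Big)\|p\|_\phi^2 .$$

By (5.3) with $p=0$, we have $\theta\in O_j$ if $\varepsilon$ is small enough and then $N$ is large enough. Thus $O_j$ is dense.

Finally, let $O_j'=\{\theta\in\mathcal K^s:|\{\theta=0\}|<1/j\}$. This set is dense because it contains $(1-\varepsilon)\theta+\varepsilon$ for every $\theta\in\mathcal K^s$ and $0<\varepsilon<1$. It is open because

$$|\{\theta'=0\}|\le|\{\theta\le\delta\}|+\delta^{-2}\|\theta-\theta'\|^2 .$$

Every element of $\bigcap_j(O_j\cap O_j')$ has the required properties. $\square$

**Proof of Theorem 3.1(b).** For $\theta\equiv1$ we have $\phi\le1/2$. Put $\Xi=\int\Lambda\xi^21_{\{\xi>2\phi\}}$. By Lemma 5.2(a) and the Cauchy–Schwarz inequality, $E\Xi=o(d_N/F)$. If $p\in\Theta_N$ and $\|p\|_\phi=1$, then $\|p\xi\|^2\le2+\Xi$. Hence (5.1) implies

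$$|\zeta|^2\le(2+\Xi)\,\|\hat\theta^N-1\|^2 .$$

Each $Z(e_j)$ belongs to the second Wiener chaos. Hypercontractivity and Minkowski's inequality give $E|\zeta|^4\le81(E|\zeta|^2)^2$. By the Paley–Zygmund inequality, $|\zeta|^2\ge d_N/(2F)$ with probability at least $1/324$. Therefore, with probability at least $1/324-o(1)$,

$$\|\hat\theta^N-1\|^2\ge\frac{d_N}{4F+2d_N}.\qquad\square$$

### 5.3 The histogram sieve

The conditions of Theorem 3.3 are necessary by Theorem 3.1. Assume now that they hold, and let $\theta\in\Theta^s$.

Put $h=1/d_N$. For each cell $I$, let $\theta_I$ be the average of $\theta$ over $I$, and let $\bar\theta$ be the corresponding step function. Since $h\to0$, we have $\|\bar\theta-\theta\|\to0$. By (5.1), on $I$,

$$\hat\theta^N-\theta_I=\frac{\int_I(\theta-\theta_I)\xi}{\int_I\xi}+\frac{Z(1_I)}{\int_I\xi}.$$

The first term is at most $L$ in absolute value, and $\int_I\xi\ge\frac14\int_I\phi$ on $\Omega_N$. Hence

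$$E\big[\|\hat\theta^N-\bar\theta\|^21_{\Omega_N}\big]\le8L\sum_Ih\beta_I+\frac{32}F\sum_I\frac h{\int_I\phi},\qquad\beta_I=\frac{\int_I|\theta-\theta_I|\phi}{\int_I\phi}\le L .$$

On the $i$-th cell, $\int_I\phi\ge ch\min(1,\lambda hi)$. The last term is therefore at most $C(d_N/F)(1+\lambda^{-1}\log(ed_N))$, which tends to zero. It remains to prove that

$$\sum_Ih\beta_I\to0. \tag{5.5}$$

By passing to subsequences, we may assume that $\lambda h$ is bounded or tends to infinity. If $\lambda h$ is bounded, Lemma 5.1(a) gives $\sup_I\phi\le C\inf_I\phi$ on every cell except the first. Then the sum in (5.5) is at most $Lh+C\int|\theta-\bar\theta|$, which tends to zero.

Suppose that $\lambda h\to\infty$. This is possible only if $s>0$. Fix $\kappa\in(0,1)$ and $\delta\in(0,\kappa/4)$.

**1. Cells with $\theta_I\le\kappa$.** Put $r=1/(4\kappa\lambda)$. For large $N$ we have $r\le h/4$ and $\alpha_Nr\le1$. The points $t$ with $[t-r,t]\subset I$ form a set of measure at least $3h/4$. The integral of $\lambda\int_{t-r}^t\theta$ over this set is at most $\lambda r\kappa h=h/4$. Therefore Lemma 5.1(c) applies on at least half of $I$, and $\int_I\phi\ge ch/\kappa$. It follows that

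$$h\beta_I\le\kappa h+C\kappa\int_I\theta\phi .$$

By Lemma 5.1(b), these cells contribute at most $C\kappa$ to (5.5).

**2. Cells with $\theta_I>\kappa$.** Discard the first cell, and let $I^*$ be the union of $I$ and its left neighbour. We use the fractional Sobolev–Poincaré inequality

$$\|\theta-\theta_I\|_{L_{2/(1-2s)}(I^*)}\le C[\theta]_{s,I^*}.$$

It follows from the embedding $H^s\subset L_{2/(1-2s)}$ (Di Nezza, Palatucci and Valdinoci, 2012, Theorem 6.7), and by scaling its constant does not depend on $h$.

The double integral defining $[\theta]^2_{s,[0,1]}$ is finite, so $\sum_I[\theta]_{s,I^*}^2\le\varepsilon_N^2$ for some positive $\varepsilon_N\to0$. Discard the cells with $[\theta]_{s,I^*}^2>\varepsilon_Nh$. Their total length is at most $\varepsilon_N$. For the others, Chebyshev's inequality gives

$$|\{\theta\le\kappa/2\}\cap I^*|\le\ell:=C_\kappa(\varepsilon_Nh)^{1/(1-2s)} . \tag{5.6}$$

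Here $\ell=o(h)$. Since $\lambda h^{1/\gamma}$ is bounded,

$$\lambda\ell^2=o(\lambda h^{1+1/\gamma})=o(h). \tag{5.7}$$

Discard also the cells whose left neighbour does not meet $S_\delta$. By (5.6), for large $N$ at least half of such a neighbour lies in $\{\theta>0\}\setminus S_\delta$. These cells therefore have total length at most $2|\{\theta>0\}\setminus S_\delta|$.

For a remaining cell $I$, choose $t_0\in S_\delta$ in its left neighbour. The set $S_\delta$ consists of the points at which $t\mapsto\int_0^t(\theta-\delta)$ equals its running maximum. Thus each component $J$ of $[t_0,\sup I]\setminus S_\delta$ has its left endpoint in $S_\delta$ and satisfies $\int_J\theta\le\delta|J|$. Consequently $\theta\le2\delta\le\kappa/2$ on at least half of $J$. By (5.6), the components have total length at most $2\ell$.

By Lemma 5.1(a) and (d), $\phi\le1/(2\delta)+2\lambda\ell$ on these components, and $\phi\le1/(2\delta)$ on the rest of $I$. Since $\int_I\phi\ge ch$,

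$$h\beta_I\le\frac C\delta\int_I|\theta-\theta_I|+C\lambda\ell^2 .$$

By (5.7), the sum of these bounds over the cells tends to zero.

We have shown that

$$\limsup_N\sum_Ih\beta_I\le C\kappa+2L\,|\{\theta>0\}\setminus S_\delta| .$$

Let $\delta\downarrow0$ and then $\kappa\downarrow0$. This proves (5.5) and Theorem 3.3. $\square$

### 5.4 The cosine sieve: measurable coefficients

Put $n=d_N-1$. We extend all functions evenly to the circle $\mathbb T=\mathbb R/2\mathbb Z$, so that $\Theta_N$ is the space of even trigonometric polynomials of degree at most $n$. For $p\in\Theta_N$ we have $p^2\le2d_N\|p\|^2$. Thus the interval $[1/(4d_N),1]$ carries at least half of $\|p\|^2$, and Lemma 5.1(a) gives

$$\|p\|_\phi^2\ge c\min(1,\lambda/d_N)\,\|p\|^2 . \tag{5.8}$$

The conditions of Theorem 3.4(a) are necessary by Theorem 3.1. Assume now that they hold. By passing to subsequences, we may assume that $n/\lambda$ is bounded or tends to infinity.

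We need two results on weights. Recall that $\omega$ is an $A_2$ weight if the product of the averages of $\omega$ and $1/\omega$ over arcs is bounded. The least bound is its $A_2$ constant.

- The Riesz projection is bounded on $L_2(\mathbb T,\omega)$ for every $A_2$ weight, with a bound depending only on the $A_2$ constant (Hunt, Muckenhoupt and Wheeden, 1973).
- If $\mathcal M$ is the Hardy–Littlewood maximal function of a nonzero integrable function, then $\mathcal M^{1/2}$ is an $A_1$ weight with an absolute constant (Coifman and Rochberg, 1980). In particular, $\mathcal M^{-1/2}$ is an $A_2$ weight with an absolute constant.

**1. A regularized weight.** For a constant $R\ge1$, put

$$\eta=R\lambda/n,\qquad\psi=\phi+\eta,\qquad\tilde\xi=\xi+\eta .$$

Then $\eta$ is bounded, and $\eta\ge1/N$ for large $N$. By Lemma 5.2(b), $\tilde\xi/\psi\to1$ uniformly, in probability. By Lemma 5.1(a) and (e),

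$$\psi(t)\le(1+\rho n|t-t'|)^a\psi(t'),\qquad\rho=1/R+C\lambda/n . \tag{5.9}$$

Let $V_n\ge0$ be an even trigonometric polynomial of degree at most $n$ with $\int_{\mathbb T}V_n=1$ and $\int_{-1}^1V_n(t)|nt|^adt\le C$. A generalized Jackson kernel has these properties (DeVore and Lorentz, 1993, Chapter 7). Put $Q=V_n*(1/\psi)$. By (5.9) and Jensen's inequality, both $Q\psi$ and $(V_n*\psi)/\psi$ lie between $1/\Gamma_0$ and $\Gamma_0$, where

$$\Gamma_0=\int_{-1}^1V_n(t)(1+\rho n|t|)^adt\le1+C(\rho+\rho^a).$$

Hence there is a constant $\Gamma$ such that, with probability tending to one,

$$1/\Gamma\le Q\tilde\xi\le\Gamma . \tag{5.10}$$

If $n/\lambda\to\infty$, we can make $\Gamma$ as close to one as we wish by taking $R$ large.

Let $\sigma=1/(1+q)$ and $\omega_0(t)=|t|^{-\sigma}$ for $|t|\le1$. This is an $A_2$ weight. Let $B_0$ be the norm of the Riesz projection on $L_2(\mathbb T,\omega_0)$. If $n/\lambda\to\infty$, fix $R$ so that $2B_0(1-\Gamma^{-2})<1$. Otherwise take $R=1$. From now on we work on the intersection of $\Omega_N$ with the event (5.10). On this event the weights $\tilde\xi$, $\psi$ and $1/Q$ are comparable.

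**2. Reduction to the regularized equation.** Define $\tilde\theta\in\Theta_N$ by $\int p(\tilde\theta-\theta)\tilde\xi=Z(p)$ for all $p\in\Theta_N$. Subtracting this from (5.1), we get

$$\int p(\hat\theta^N-\tilde\theta)\xi=\eta\int p(\tilde\theta-\theta).$$

Take $p=\hat\theta^N-\tilde\theta$. By (5.8) and Lemma 5.2(c), $\|\hat\theta^N-\tilde\theta\|\le C\|\tilde\theta-\theta\|$. It is therefore enough to prove that $\|\tilde\theta-\theta\|\to0$ in probability.

Let $\Pi$ be the orthogonal projection onto $\Theta_N$ in $L_2(\tilde\xi)$. Define $z\in\Theta_N$ by $\int pz\psi=Z(p)$ for all $p\in\Theta_N$. Then

$$\tilde\theta=\Pi\theta+\Pi(z\psi/\tilde\xi). \tag{5.11}$$

For $p\in\Theta_N$, the function $p^2(V_n*\psi)$ is a nonnegative trigonometric polynomial of degree at most $3n$. Its maximum is at most $6n+1$ times its mean, so $p(t)^2\psi(t)\le Cn\|p\|_\psi^2$. The reproducing kernel $g_t$ of $\Theta_N$ in $L_2(\psi)$ therefore satisfies $\|g_t\|_\psi^2\le Cn/\psi(t)$. Since $z(t)=Z(g_t)$ and $\phi\le\psi$,

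$$\psi(t)\,Ez(t)^2\le Cn/F\to0 . \tag{5.12}$$

**3. The error away from the initial time.** Let $\mathcal D=[0,1]$ if $n/\lambda$ is bounded, and $\mathcal D=[1/\lambda,1]$ otherwise. In both cases $\psi\ge c(1+\phi)$ on $\mathcal D$, and so

$$\|f\|_{L_2(\mathcal D)}+\|\Pi f\|_{L_2(\mathcal D)}\le C\|f\|_\psi . \tag{5.13}$$

By (5.12), the second term in (5.11) tends to zero in $L_2(\mathcal D)$, in probability.

To treat $\Pi\theta$, fix $\kappa\in(0,1)$, $K\ge1$ and $\delta>0$. Write $\theta=f_0+f_1+f_2+f_3$, where $f_0,\dots,f_3$ are the restrictions of $\theta$ to the sets

$$S_\delta,\qquad\{\theta\le\kappa\}\setminus S_\delta,\qquad\{\theta>\kappa,\ \phi\le K\}\setminus S_\delta,\qquad\mathcal E=\{\theta>\kappa,\ \phi>K\}\setminus S_\delta .$$

The function $f_0$ does not depend on $N$, and $\psi f_0\le C_\delta$. Put $p=V_n*f_0\in\Theta_N$. By (5.9), also $\psi p\le C_\delta$. Therefore

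$$\|f_0-p\|_\psi^2\le C_\delta\int|f_0-p|\to0 .$$

Since $\Pi p=p$, inequality (5.13) shows that $\Pi f_0-f_0\to0$ in $L_2(\mathcal D)$.

By Lemma 5.1(b),

$$\|f_1\|_\psi^2\le C\kappa,\qquad\|f_2\|_\psi^2\le CK|\{\theta>0\}\setminus S_\delta|,\qquad\|f_3\|^2\le C/K,\qquad\|f_3\|_\psi^2\le C .$$

The last norm need not be small, because the weight is concentrated just after the pauses in the diffusion. We show that $\Pi f_3$ is nevertheless small without the weight.

We may assume that $|\mathcal E|>0$. Let $\mathcal M$ be the maximal function on $\mathbb T$ of the even extension of $1_{\mathcal E}$, and put $\omega=\mathcal M^{-1/2}$. Then $\omega=1$ almost everywhere on $\mathcal E$, and the Riesz projection has norm at most an absolute constant $B$ on $L_2(\mathbb T,\omega)$. The map $t\mapsto|t|$ sends an arc onto an interval of no greater length and covers each point at most twice. Hence Lemma 5.1(f) gives

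$$\omega\ge c\,\kappa^{1/2}\big(K/(1+\phi)\big)^{1/(2a)} .$$

Choose $\epsilon\in(0,1]$ with $(2B)^\epsilon(1-\Gamma^{-2})<1$. This choice does not depend on $N$, $\kappa$, $K$ or $\delta$. On $\mathcal D$ we have $\psi\omega^\epsilon\ge c\kappa^{1/2}K^{\epsilon/(2a)}$. By Lemma A.2,

$$c\kappa^{1/2}K^{\epsilon/(2a)}\,\|\Pi f_3\|_{L_2(\mathcal D)}^2\le\|\Pi f_3\|_{\psi\omega^\epsilon}^2\le C\|f_3\|_{\psi\omega^\epsilon}^2=C\|f_3\|_\psi^2\le C .$$

Combining these estimates with (5.13), we obtain

$$\|\Pi\theta-\theta\|_{L_2(\mathcal D)}^2\le C\Big(\kappa+K^{-1}+\kappa^{-1/2}K^{-\epsilon/(2a)}+K|\{\theta>0\}\setminus S_\delta|\Big)+o(1).$$

Choose $\kappa$ small, then $K$ large, and then $\delta$ small. It follows that $\tilde\theta-\theta\to0$ in $L_2(\mathcal D)$, in probability.

**4. The initial layer.** It remains to consider $[0,1/\lambda]$ when $n/\lambda\to\infty$. By the choice of $R$, Lemma A.2 applies with $\omega=\omega_0$ and $\epsilon=1$. Hence (5.11) gives

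$$\|\tilde\theta\|_{\psi\omega_0}\le C\big(\|\theta\|_{\psi\omega_0}+\|z\|_{\psi\omega_0}\big).$$

The first norm on the right is bounded, because $\int_0^t\theta^2\psi\le Ct$ and $\sigma<1$. The second tends to zero in probability by (5.12). On $(0,1/\lambda]$,

$$\psi\omega_0\ge c\lambda(t+1/n)t^{-\sigma}\ge c\lambda n^{\sigma-1}.$$

The right side tends to infinity, because $n=o(N^{1+q})$ implies $n^{1-\sigma}=o(N^q)$. Thus $\int_0^{1/\lambda}\tilde\theta^2\to0$ in probability. Since also $\int_0^{1/\lambda}\theta^2\to0$, Theorem 3.4(a) is proved. $\square$

### 5.5 The cosine sieve: continuous coefficients

**Sufficiency.** By passing to subsequences and using part (a), we may assume that $d_N\le\lambda$. Then $\|p\|\le C\|p\|_\phi$ on $\Theta_N$ by (5.8).

Fix $\kappa>0$ and put $f=(\theta-2\kappa)_+$. Let $p\in\Theta_N$ be the convolution of $f$ with the kernel $c_n\cos^{2n}(\pi t/2)$, normalized to have integral one. Then $p\to f$ uniformly.

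By uniform continuity, $\{\theta\ge\kappa\}\subset S_\delta$ for some $\delta>0$, so $\phi$ is bounded on this set uniformly in $N$. The set $\{\theta\le\kappa\}$ is at a positive distance from the support of $f$. On it, $|p-f|\le C_\kappa e^{-c_\kappa n}$ and $\phi\le\lambda$. Since $n/\log N\to\infty$, it follows that $\|p-f\|_\phi\to0$.

Also $\|\theta-f\|\le2\kappa$ and $\|\theta-f\|_\phi^2\le2\kappa\int\theta\phi\le\kappa$. By (5.3),

$$\limsup_NE\big[\|\hat\theta^N-\theta\|^21_{\Omega_N}\big]\le C(\kappa+\kappa^2).$$

As $\kappa$ is arbitrary, the estimate is consistent.

**Necessity.** The condition $d_N=o(F)$ is necessary by Theorem 3.1(b). Suppose that $d_N\le K\log\lambda$ along a subsequence, for some constant $K$. Let $0<\delta\le1/4$, and let $\theta$ be a nonzero $C^\infty$ function with $0\le\theta\le1$ and support in $[0,\delta]$. Lemma 5.1(c) with $r=\min(\delta,1/(1+\alpha_N))$ gives $\phi\ge c_\delta\lambda^{1/2}$ on $[2\delta,1]$.

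Each $p\in\Theta_N$ has the form $p(t)=P(\cos\pi t)$ for an algebraic polynomial $P$ of degree at most $n$. Let $J=[-1,\cos2\pi\delta]$. The extremal property of the Chebyshev polynomials outside an interval gives $\max_{[-1,1]}|P|\le e^{C\delta n}\max_J|P|$. Expansion in Legendre polynomials on $J$ gives $\max_JP^2\le d_N^2|J|^{-1}\int_JP^2$. Consequently, with an absolute constant $C_1$,

$$\|p\|^2\le C_1d_N^2e^{C_1\delta d_N}\int_{2\delta}^1p^2 .$$

Choose $\delta$ so that $C_1\delta K\le1/4$. Along the subsequence,

$$\|p\|^2\le C\lambda^{-1/4}(\log\lambda)^2\|p\|_\phi^2,\qquad p\in\Theta_N .$$

By (5.3) with $p=0$, $\|\hat\theta^N\|\to0$ in probability along the subsequence. Thus the estimate is not consistent at $\theta$, and Theorem 3.4 is proved. $\square$

## References

Alexis, M., Aptekarev, A. and Denisov, S. (2022). Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials. *Int. Math. Res. Not.* **2022**, 5935–5972.

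Altmeyer, R. and Reiß, M. (2021). Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* **31**, 1–38.

Bartel, F., Schäfer, M. and Ullrich, T. (2023). Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.* **65**, 209–248.

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–1721.

Cialenco, I. (2018). Statistical inference for SPDEs: an overview. *Stat. Inference Stoch. Process.* **21**, 309–329.

Coifman, R. and Rochberg, R. (1980). Another characterization of BMO. *Proc. Amer. Math. Soc.* **79**, 249–254.

Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* **48**, 3336–3365.

Denisov, S. and Rush, K. (2017). Orthogonal polynomials on the circle for the weight $w$ satisfying conditions $w,w^{-1}\in\mathrm{BMO}$. *Constr. Approx.* **46**, 285–303.

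DeVore, R. and Lorentz, G. (1993). *Constructive approximation.* Springer, Berlin.

Di Nezza, E., Palatucci, G. and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.* **136**, 521–573.

Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10**, 401–414.

Grenander, U. (1981). *Abstract inference.* Wiley, New York.

Huebner, M. and Lototsky, S. (2000a). Asymptotic analysis of the sieve estimator for a class of parabolic SPDEs. *Scand. J. Statist.* **27**, 353–370.

Huebner, M. and Lototsky, S. (2000b). Asymptotic analysis of a kernel estimator for parabolic SPDE's with time-dependent coefficients. *Ann. Appl. Probab.* **10**, 1246–1258.

Huebner, M. and Rozovskii, B. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* **103**, 143–163.

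Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973). Weighted norm inequalities for the conjugate function and Hilbert transform. *Trans. Amer. Math. Soc.* **176**, 227–251.

Janson, S. (1997). *Gaussian Hilbert spaces.* Cambridge University Press, Cambridge.

Nguyen, H. and Pham, T. (1982). Identification of nonstationary diffusion model by the method of sieves. *SIAM J. Control Optim.* **20**, 603–611.

Stein, E. and Weiss, G. (1958). Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.* **87**, 159–172.

## Appendix

**Selection of cells.** The following lemma is a version, for intervals, of the unweighted lower frame bound of Bartel, Schäfer and Ullrich (2023). We prove it with the lower barrier of Batson, Spielman and Srivastava (2012).

**Lemma A.1.** *Let $V\subset L_2(0,1)$ have dimension at most $n$, and divide $[0,1]$ into $M\ge4n$ equal cells. There is a union $U$ of at most $12n$ cells such that $\int_Up^2\ge(n/M)\|p\|^2$ for all $p\in V$.*

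**Proof.** Enlarge $V$ to have dimension $n$, and choose an orthonormal basis. Let $B_i$ be the matrix of the quadratic form $p\mapsto\int_{I_i}p^2$, where $I_i$ is the $i$-th cell. Then $B_i\ge0$ and $\sum_iB_i=\mathrm{Id}$.

We construct a set of indices $\mathcal J$ and a number $l$ such that $B=\sum_{i\in\mathcal J}B_i$ satisfies

$$B-l>0,\qquad\operatorname{tr}(B-l)^{-1}\le M. \tag{A.1}$$

These conditions hold for $\mathcal J=\emptyset$ and $l=-n/M$. We claim that, as long as $l'=l+1/(6M)\le1/4$, we can replace $l$ by $l'$ after adding at most one index to $\mathcal J$. After $12n$ steps we then have $l=n/M$, which proves the lemma.

The eigenvalues of $B-l$ are at least $1/M$. Therefore $R=(B-l')^{-1}$ is positive definite, $\operatorname{tr}R\le2M$, and

$$\operatorname{tr}R\le M+\operatorname{tr}R^2/(6M). \tag{A.2}$$

If $\operatorname{tr}R\le M$, no index is needed. Otherwise $\operatorname{tr}R^2\ge(\operatorname{tr}R)^2/n\ge4\operatorname{tr}R$, and so

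$$\sum_{i\notin\mathcal J}\operatorname{tr}(R^2B_i)=(1-l')\operatorname{tr}R^2-\operatorname{tr}R\ge\tfrac12\operatorname{tr}R^2,\qquad\sum_{i\notin\mathcal J}\big(1+\operatorname{tr}(RB_i)\big)\le3M .$$

Hence some $i\notin\mathcal J$ satisfies

$$\frac{\operatorname{tr}(R^2B_i)}{1+\operatorname{tr}(RB_i)}\ge\frac{\operatorname{tr}R^2}{6M}.$$

For $D=R^{1/2}B_iR^{1/2}\ge0$ we have $(\mathrm{Id}+D)^{-1}\le\mathrm{Id}-D/(1+\operatorname{tr}D)$. Together with (A.2), this gives

$$\operatorname{tr}(B+B_i-l')^{-1}\le\operatorname{tr}R-\frac{\operatorname{tr}(R^2B_i)}{1+\operatorname{tr}(RB_i)}\le M .$$

Thus (A.1) is preserved. $\square$

**Weighted trigonometric projections.** The first step of the next proof is the classical description of polynomials orthogonal with respect to a Bernstein–Szegő weight.

**Lemma A.2.** *Let $Q>0$ be an even trigonometric polynomial of degree at most $n$, and let $x$ be an even weight on $\mathbb T$ with $1/\Gamma\le Qx\le\Gamma$. Let $\Pi$ be the orthogonal projection in $L_2(x)$ onto the even trigonometric polynomials of degree at most $n$. Let $\omega$ be an even $A_2$ weight, and suppose that the Riesz projection $P_+$ has norm at most $B$ on $L_2(\mathbb T,\omega)$. If $0<\epsilon\le1$ and*

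$$\varrho=(2B)^\epsilon(1-\Gamma^{-2})<1,$$

*then every bounded even function $f$ satisfies*

$$\|\Pi f\|_{\omega^\epsilon/Q}\le\frac{2B}{1-\varrho}\,\|f\|_{\omega^\epsilon/Q}.$$

**Proof.** Let $\mathcal T_n$ be the space of all complex trigonometric polynomials of degree at most $n$. Let $\Pi_0$ be the orthogonal projection of the unweighted space $L_2(\mathbb T)$ onto $Q^{-1/2}\mathcal T_n$.

Put $z=e^{i\pi t}$. By the Fejér–Riesz theorem, $Q=|g(z)|^2$ for a polynomial $g$ of degree at most $n$ with no zeros in the closed unit disc. The function $b=z^{2n+1}\bar g/g$ is the boundary value of a Blaschke product of degree $2n+1$. Let $\mathcal H$ be the Hardy space of the disc. If $P$ is a polynomial of degree at most $2n$ and $y\in\mathcal H$, then

$$\int_{\mathbb T}by\,\overline{P/g}=\int_{\mathbb T}z^{2n+1}\bar P\,y/g=0 ,$$

because the last integrand extends analytically to the disc and vanishes at the origin. Comparing dimensions, we see that the functions $P/g$ form the space $\mathcal H\ominus b\mathcal H$. The orthogonal projection onto this space is $P_+-bP_+\bar b$. Multiplication by the unimodular function $z^{-n}g/|g|$ maps it onto $Q^{-1/2}\mathcal T_n$.

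Thus $\Pi_0$ has norm at most $2B$ on $L_2(\mathbb T,\omega)$ and norm one on $L_2(\mathbb T)$. By interpolation with change of measure (Stein and Weiss, 1958), its norm on $L_2(\mathbb T,\omega^\epsilon)$ is at most $(2B)^\epsilon$.

Put $y=Q^{-1/2}\Pi f$, $y_0=Q^{-1/2}f$ and $\chi=Qx/\Gamma$, so that $\Gamma^{-2}\le\chi\le1$. By parity, $\Pi f-f$ is orthogonal in $L_2(x)$ to all of $\mathcal T_n$. This means that $\Pi_0(\chi(y-y_0))=0$. Since $\Pi_0y=y$,

$$y=\Pi_0\big((1-\chi)y\big)+\Pi_0(\chi y_0).$$

Therefore $\|y\|_{\omega^\epsilon}\le\varrho\|y\|_{\omega^\epsilon}+2B\|y_0\|_{\omega^\epsilon}$. The norm of $y$ is finite because $y$ is bounded, and the lemma follows. $\square$
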